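# On the Convergence of Monte Carlo Optimistic Policy Iteration as Discounting Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsitsiklis (2002) proved that optimistic policy iteration with Monte Carlo evaluation converges when the discount factor is fixed and smaller than one. We allow the discount factor to increase to one during the run, so that the simulated trajectories become longer. In every finite Markov decision problem, with no termination or recurrence assumption, the greedy policies eventually become average-cost optimal, bias optimal, or Blackwell optimal, depending on the rate of increase. For a constant discount factor, the theorem reduces to his. With sample averages and trajectories of mean length $t^b$, we obtain $k$-discount optimality whenever $b<1/(2k+6)$, and we show that this exponent cannot be increased under our noise assumptions.

**Keywords:** Markov Decision Problem, Optimistic Policy Iteration, Monte Carlo, Average Cost, Blackwell Optimality.

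## 1. Introduction

One of the simplest ways to learn a good policy is to average the costs of simulated trajectories and act greedily with respect to the averages. Since the policy is revised long before it has been evaluated accurately, this is a form of optimistic policy iteration. Sutton (1999) asked whether it converges. Tsitsiklis (2002) showed that it does for discounted problems, if all entries of a lookup table are updated equally often.

Much of the later work concerns update frequencies. Convergence is known when the optimal policy never revisits a state (Wang, Yuan, Shao & Ross, 2022), when lookahead is added (Winnicki & Srikant, 2023), when the discount factor is below $1/2$ (Delattre & Fournier, 2025), and when only the actions within each state are sampled uniformly (Oliviers & Vinnicombe, 2026a). General frequencies admit counterexamples (Chen, 2026; Oliviers & Vinnicombe, 2026b). Chen (2018) and Liu (2021) treat stochastic shortest path problems. All of these convergence results rely on a fixed discount factor or on a terminal state.

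For problems that have neither, the literature known to us deals with other algorithms. These include noise-free modified policy iteration under recurrence conditions (van der Wal, 1981), approximate policy iteration for irreducible problems (Murthy, Moharrami & Srikant, 2023), and, for multichain problems, policy gradient and decomposition methods (Lee & Ryu, 2026; Yu & Heidt, 2026). One could also fix a discount factor close to one, but how close it must be depends on the unknown problem (Grand-Clément & Petrik, 2023).

In this paper, the Monte Carlo algorithm is left as it is, except that its discount factor may increase to one. This device goes back at least to the work of Hordijk and Tijms (1975) on value iteration. We prove a convergence theorem for all finite problems that contains Propositions 1 and 5 of Tsitsiklis (2002) as the case of a constant discount factor. For any stepsizes that he allows, it provides a discount schedule, independent of the problem, under which the greedy policies are eventually Blackwell optimal. For sample averages, we determine the critical growth rate of the horizon at every level between average-cost and Blackwell optimality. These rates are polynomial, whereas arguments based on contraction already break down at a horizon of $\log^2 t$.

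## 2. Preliminaries

The problem has states $1,\ldots,n$, a finite set of actions at each state, transition probabilities $p_{ij}(u)$, and one-stage costs $g(i,u)$. A policy $\mu$ selects one action at each state, and has transition matrix $P_\mu$ and cost vector $g_\mu$. For $0<\alpha<1$, let

$$J^\mu_\alpha=(I-\alpha P_\mu)^{-1}g_\mu,\qquad Q^\mu_\alpha(i,u)=g(i,u)+\alpha\sum_j p_{ij}(u)J^\mu_\alpha(j).$$

Their minima over $\mu$ are denoted by $J^*_\alpha$ and $Q^*_\alpha$. For each $\alpha$, a single policy attains all of these minima.

Inequalities between vectors or matrices hold entry by entry, $e$ is the vector of ones, and $\|\cdot\|$ is the maximum norm. Given a table $Q$ and a policy $\nu$, we write $Q[\nu]$ for the vector with components $Q(i,\nu(i))$. A policy $\mu$ is *greedy* for $Q$ if $Q[\mu]\le Q[\nu]$ for all $\nu$.

We will use two standard identities. First, since $g_\nu=(I-\alpha P_\nu)J^\nu_\alpha$,

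$$Q^\mu_\alpha[\nu]-Q^\mu_\alpha[\mu]=(I-\alpha P_\nu)(J^\nu_\alpha-J^\mu_\alpha).\tag{1}$$

Second, the matrix $(I-\alpha P_\nu)^{-1}$ is nonnegative with row sums $1/(1-\alpha)$, and for $\beta\le\alpha$,

$$(I-\alpha P_\nu)^{-1}(I-\beta P_\nu)=I+(\alpha-\beta)(I-\alpha P_\nu)^{-1}P_\nu\ \ge\ I.\tag{2}$$

The row sums of the matrix in (2) equal $(1-\beta)/(1-\alpha)$.

For undiscounted problems, we use the criteria of Blackwell (1962) and Veinott (1969); see Chapter 10 of Puterman (1994). Given an integer $k\ge-1$, a policy $\mu$ is *$k$-discount optimal*, or *$k$-optimal* for short, if

$$\lim_{\alpha\uparrow1}\,(1-\alpha)^{-k}(J^\mu_\alpha-J^*_\alpha)=0.$$

The case $k=-1$ is average-cost optimality from every initial state. The case $k=0$ is bias optimality, which also accounts for transient costs. A policy is *Blackwell optimal* if $J^\mu_\alpha=J^*_\alpha$ for all $\alpha$ close enough to one.

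Each $J^\mu_\alpha$ is a rational function of $\alpha$, and there are finitely many policies. This has three consequences. A Blackwell optimal policy exists. In any given problem, $k$-optimality implies Blackwell optimality once $k$ is large enough. Finally, if $\mu$ is not $k$-optimal, there is some $\kappa>0$ such that

$$\|J^\mu_\alpha-J^*_\alpha\|\ge\kappa(1-\alpha)^k\qquad\text{for all }\alpha\text{ close enough to one.}\tag{3}$$

## 3. Optimistic Policy Iteration Using Monte Carlo with a Growing Horizon

We begin with the algorithm for Q-values. The algorithm for state values is reduced to it in Section 5.

Fix deterministic stepsizes $\gamma_t\in[0,1)$ and a deterministic nondecreasing sequence $\alpha_t\in(0,1)$, for $t\ge1$. We call $H_t=1/(1-\alpha_t)$ the *horizon*, and abbreviate $J^\mu_{\alpha_t}$ to $J^\mu_t$, and likewise for $Q^\mu$, $J^*$ and $Q^*$. The initial table $Q_1$ is arbitrary.

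At iteration $t$, we choose a policy $\mu_t$ that is greedy for $Q_t$, breaking ties in any way. From each pair $(i,u)$, we simulate a trajectory that takes action $u$ and then follows $\mu_t$. It is stopped with probability $1-\alpha_t$ after each stage. Its mean length is therefore $H_t$, and its undiscounted cost has mean $Q^{\mu_t}_t(i,u)$. The update is

$$Q_{t+1}=(1-\gamma_t)Q_t+\gamma_t\big(Q^{\mu_t}_t+w_t\big).\tag{4}$$

Let $\mathcal F_t$ be the history up to and including the choice of $\mu_t$. Our only assumption on the noise is that, for some deterministic $\sigma_t\ge1$,

$$E[w_t\mid\mathcal F_t]=0,\qquad E\|w_t\|^2\le\sigma_t^2.\tag{5}$$

For the simulation just described, $\sigma_t$ can be taken proportional to $H_t$. The same is true if one observes the $\alpha_t$-discounted cost of an infinite trajectory.

The table $Q_t$ is a weighted average of past observations. To make the weights explicit, let

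$$W_1=1,\qquad W_{t+1}=\frac{W_t}{1-\gamma_t},\qquad c_t=W_{t+1}-W_t=\gamma_tW_{t+1}.$$

Sample averages correspond to $\gamma_t=1/(t+1)$, $W_t=t$ and $c_t=1$. We compare $Q_t$ with the table obtained by averaging the exact optimal values:

$$\bar Q_1=Q_1,\qquad \bar Q_{t+1}=(1-\gamma_t)\bar Q_t+\gamma_tQ^*_t.$$

The proof of Tsitsiklis (2002) bounds the Bellman residual from above and then compares the algorithm with value iteration. That comparison removes a fraction $\gamma_t/H_t$ of the error at each step, so it requires $\sum_t\gamma_t/H_t=\infty$. For Q-learning, this restriction is real, because the error at a cost-free absorbing state is multiplied by exactly $1-\gamma_t/H_t$. The Monte Carlo method turns out not to be subject to it.

**Proposition 1** *Let $k\ge-1$ be an integer. Suppose that $W_t/H_t^{k+2}$ is eventually nondecreasing and tends to infinity, and that*

$$\sum_{t=1}^\infty\gamma_t^2\,\sigma_t^2\,H_t^{2k+4}<\infty.$$

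*Then, for every finite problem, the algorithm (4) has the following properties, with probability 1.*

*(a) $H_t^k\,\|Q_t-\bar Q_t\|\to0$.*

*(b) If $\alpha_t\to1$, then $\mu_t$ is $k$-optimal for all sufficiently large $t$.*

When $\alpha_t=\alpha$ and $\sigma_t$ are constant, the hypotheses are exactly $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, and part (a) states that $Q_t\to Q^*_\alpha$.

**Proof** Let $Z_t=W_tQ_t$, so that $Z_{t+1}=Z_t+c_t(Q^{\mu_t}_t+w_t)$. Define

$$G_t(i,u)=Z_t(i,u)-\min_vZ_t(i,v),\qquad \ell_t=G_{t+1}[\mu_t].$$

Both are nonnegative, and $G_t[\mu_t]=0$. We call $\ell_t$ the *switching loss*, since it vanishes unless $\mu_t$ ceases to be greedy. For any policy $\nu$, we have $G_{t+1}[\nu]-\ell_t=Z_{t+1}[\nu]-Z_{t+1}[\mu_t]$. By (1), this becomes

$$G_{t+1}[\nu]=G_t[\nu]+\ell_t+c_t(I-\alpha_tP_\nu)(J^\nu_t-J^{\mu_t}_t)+c_t\big(w_t[\nu]-w_t[\mu_t]\big).\tag{6}$$

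This is the usual bookkeeping for "follow the leader" (see Kalai & Vempala, 2005), and the inequality $\ell_t\ge0$ corresponds to Tsitsiklis's residual bound. Our main task is to bound the switching losses from above.

We measure the noise and the size of single steps by the nondecreasing sequence

$$M_t=1+\max_{s\le t}c_s+\max_\nu\,\max_{r\le s\le t}\Big\|\sum_{j=r}^sc_j\big(w_j[\nu]-w_j[\mu_j]\big)\Big\|.$$

The next three lemmas hold on every sample path, and do not use the two hypotheses of the proposition. The letter $C$ denotes a finite constant that may change from line to line. It may depend on the problem, the parameter sequences and the sample path, but not on time.

We first rank the policies in a way that survives small perturbations.

**Lemma 2** *There exist a row vector $\pi$ with positive entries summing to one, a number $\rho>0$, a time $t_0$, and a ranking of the policies with the following property. If $\mu$ is ranked at least as high as $\nu$, then*

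$$\pi'(J^\mu_t-J^\nu_t)\ge0$$

*for every $t\ge t_0$ and every row vector $\pi'$ with $\|\pi'-\pi\|_1\le\rho$.*

**Proof** For each pair of policies, the difference $J^\mu_t-J^\nu_t$ either vanishes for all large $t$, or has the form $d_t(v+o(1))$, with scalars $d_t>0$ and a fixed vector $v\ne0$. This is clear if $\alpha_t$ is eventually constant. Otherwise, it follows by taking the leading term of the Laurent expansion of $J^\mu_\alpha-J^\nu_\alpha$ at $\lim_t\alpha_t$.

Choose $\pi$ so that $\pi v\ne0$ for each of these finitely many vectors $v$. If $\rho$ is small and $t_0$ is large, the sign of $\pi'(J^\mu_t-J^\nu_t)$ is then the same for all $t\ge t_0$ and all $\pi'$ within distance $\rho$ of $\pi$. We rank the policies by the value of $\pi J^\mu_{t_0}$, with larger values ranked higher and ties broken arbitrarily. ∎

The following lemma replaces the contraction argument. Its idea is that the algorithm cannot return to the worst policy that it has recently used unless the intervening losses were small. The induction on the number of policies in use is in the spirit of Robinson's (1951) analysis of fictitious play.

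**Lemma 3** *For every $t$, we have $\sum_{s\le t}\|\ell_s\|\le CH_tM_t$.*

**Proof** Consider first a single step $s$. Apply (6) with $\nu=\mu_{s+1}$, for which $G_{s+1}[\nu]=0$ and $G_s[\nu]\ge0$. The norm of the vector in (1) is at most $2\|g\|/(1-\alpha)$, so

$$\|\ell_s\|\le CH_sM_s.\tag{7}$$

Now let $\mathcal I\subseteq[t_0,t]$ be an interval of times on which $H\le H_j\le(1+\rho)H$, for some $H$. Let $\mu$ be the highest ranked policy used during $\mathcal I$, and let $r$ and $s$ be the first and last times in $\mathcal I$ at which it is used. Then $G_r[\mu]=G_s[\mu]=0$. Summing (6) with $\nu=\mu$ gives

$$\sum_{j=r}^{s-1}\ell_j+\sum_{j=r}^{s-1}c_j(I-\alpha_jP_\mu)(J^\mu_j-J^{\mu_j}_j)\le M_te.$$

We multiply on the left by $\lambda=\pi(I-\alpha_sP_\mu)^{-1}$, which satisfies $\lambda\ge\pi$ and $\lambda e=H_s$. By (2),

$$\|\lambda(I-\alpha_jP_\mu)-\pi\|_1=\frac{H_s}{H_j}-1\le\rho.$$

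Lemma 2 and the choice of $\mu$ now show that every term of the second sum makes a nonnegative contribution. Hence

$$\lambda\sum_{j=r}^{s-1}\ell_j\le H_sM_t.\tag{8}$$

Since $\ell_j\ge0$ and $\lambda\ge\pi>0$, inequalities (7) and (8) yield $\sum_{j=r}^s\|\ell_j\|\le CHM_t$, with $C$ independent of $\mathcal I$.

What remains of $\mathcal I$ consists of at most two intervals, and $\mu$ is used in neither. By induction, if at most $N$ distinct policies are used during $\mathcal I$, then

$$\sum_{j\in\mathcal I}\|\ell_j\|\le(2^N-1)\,CHM_t.$$

Here $N$ is bounded by the total number of policies.

Finally, partition $[t_0,t]$ according to the integer $l\ge0$ for which $(1+\rho)^l\le H_j<(1+\rho)^{l+1}$. The pieces are intervals, because $H_j$ is nondecreasing. Their bounds form a geometric series with sum at most $CH_tM_t$. The times before $t_0$ contribute a constant. ∎

We next convert this estimate into a bound on the errors $\Delta^\mu_s=J^\mu_s-J^*_s\ge0$.

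**Lemma 4** *For every $t$, we have*

*(a) $\sum_{s\le t}c_s\|\Delta^{\mu_s}_s\|\le CH_t^2M_t$,*

*(b) $\sum_{s\le t}c_s\|\Delta^{\mu_{t+1}}_s\|\le CH_t^2M_t$.*

**Proof** Let $\nu$ be the lowest ranked policy. For $s\ge t_0$, it minimizes $\pi J^\nu_s$ over all policies. As $\pi$ is positive, it follows that $J^\nu_s=J^*_s$. We sum (6) from $t_0$ to $t$, and use $G_{t+1}[\nu]\ge0$ and Lemma 3, to obtain

$$\sum_{s=t_0}^tc_s(I-\alpha_sP_\nu)\Delta^{\mu_s}_s\le CH_tM_te.$$

Multiply by $(I-\alpha_tP_\nu)^{-1}$. By (2) and the nonnegativity of the errors,

$$\sum_{s=t_0}^tc_s\Delta^{\mu_s}_s\le CH_t^2M_te.$$

Adding the components, and absorbing the times before $t_0$ into $C$, proves part (a).

Part (a) implies that the times $s\le t$ with $2^l\le H_s<2^{l+1}$ contribute at most $C4^lM_t$ to its left-hand side. Dividing by $2^l$ and summing over $l\le\log_2H_t$, we find

$$\sum_{s\le t}\frac{c_s}{H_s}\|\Delta^{\mu_s}_s\|\le CH_tM_t.\tag{9}$$

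For part (b), let $\mu=\mu_{t+1}$ and sum (6) from $1$ to $t$ with $\nu=\mu$. Since $G_{t+1}[\mu]=0$, while $G_1[\mu]$ and the losses are nonnegative,

$$\sum_{s\le t}c_s(I-\alpha_sP_\mu)(\Delta^\mu_s-\Delta^{\mu_s}_s)\le M_te.$$

Multiply by $(I-\alpha_tP_\mu)^{-1}$. The matrix that now appears in the $s$th term is at least $I$, and has row sums $H_t/H_s$. Therefore,

$$\sum_{s\le t}c_s\Delta^\mu_s\le\Big(H_tM_t+H_t\sum_{s\le t}\frac{c_s}{H_s}\|\Delta^{\mu_s}_s\|\Big)e,$$

and part (b) follows from (9). ∎

It remains to bound the noise. Let $B_t>0$ be deterministic, eventually nondecreasing and unbounded. We claim that

$$\sum_t\Big(\frac{c_t\sigma_t}{B_t}\Big)^2<\infty\quad\Longrightarrow\quad M_t+\Big\|\sum_{s\le t}c_sw_s\Big\|=o(B_t)\ \text{ with probability 1.}\tag{10}$$

Indeed, $\mu_t$ is $\mathcal F_t$-measurable. The partial sums of $\sum_tc_tw_t/B_t$ and $\sum_tc_tw_t[\mu_t]/B_t$ are thus martingales bounded in $L^2$, and they converge. By Kronecker's lemma, $\sum_{s\le t}c_sw_s$ and $\sum_{s\le t}c_sw_s[\mu_s]$ are $o(B_t)$. So is $c_t$, because $\sigma_t\ge1$. Since $B_t$ eventually increases to infinity, these estimates carry over to the maxima that define $M_t$.

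Under the hypotheses of the proposition, we have $\gamma_t\to0$ and $c_t/W_t=\gamma_t/(1-\gamma_t)$. Thus (10) applies with $B_t=W_t/H_t^{k+2}$, and

$$H_t^2M_t=o(W_tH_t^{-k}).\tag{11}$$

We have

$$W_{t+1}(Q_{t+1}-\bar Q_{t+1})=\sum_{s\le t}c_s\big(Q^{\mu_s}_s-Q^*_s+w_s\big),$$

and $\|Q^{\mu_s}_s-Q^*_s\|\le\|\Delta^{\mu_s}_s\|$. By Lemma 4(a), (10) and (11), the right-hand side is $o(W_tH_t^{-k})$. The monotonicity of $B_t$ gives $1\le H_t/H_s\le W_t/W_s$ for large $s\le t$. In particular, $H_{t+1}/H_t\to1$, and part (a) of the proposition follows.

For part (b), consider the times $s\le t$ with $W_s\ge W_t/2$. The earliest of them tends to infinity with $t$. Since $W_{s+1}/W_s\to1$, for large $t$ they satisfy

$$H_t/2\le H_s\le H_t,\qquad\sum_{s\le t:\ W_s\ge W_t/2}c_s\ \ge\ W_t/3.\tag{12}$$

Suppose that $\mu$ is not $k$-optimal. By (3) and (12), the sum $\sum_{s\le t}c_s\|\Delta^\mu_s\|$ is eventually at least a positive constant times $W_tH_t^{-k}$. In view of Lemma 4(b) and (11), we can have $\mu_{t+1}=\mu$ for only finitely many $t$. There are finitely many policies, so part (b) follows. ∎

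The next result shows that removing the discount places no additional restriction on the stepsizes.

**Corollary 5** *Suppose that $\sum_t\gamma_t=\infty$, $\sum_t\gamma_t^2<\infty$, and $\sigma_t=O(H_t)$. Let $r_t=\sum_{s\ge t}\gamma_s^2$, and choose the horizons according to*

$$H_1=2,\qquad H_{t+1}=\min\{H_t+\gamma_t,\ 2+\log(r_1/r_{t+1})\}.$$

*Then, in every finite problem, $\mu_t$ is Blackwell optimal for all sufficiently large $t$, with probability 1.*

**Proof** The sequence $H_t$ is nondecreasing. It is unbounded, because $r_t\to0$ and $\sum_t\gamma_t=\infty$. Fix $m\ge1$. We have $H_t^m=O(r_t^{-1/2})$ and $\sum_t\gamma_t^2r_t^{-1/2}\le2\sqrt{r_1}$, so $\sum_t\gamma_t^2H_t^m<\infty$. Furthermore, step $t$ multiplies $W_t/H_t^m$ by at least $\exp(\gamma_t-m\gamma_t/H_t)$, which is eventually at least $\exp(\gamma_t/2)$. Proposition 1 therefore applies for every $k$. ∎

As in Tsitsiklis (2002), it is not necessary to simulate from every pair at each iteration. Suppose that one of the $N$ state-action pairs is drawn uniformly, and that only its entry is updated. This is an instance of (4) with stepsize $\gamma_t/N$, in which the noise includes the random choice of the pair. Each entry is a convex combination of its previous value and an observed cost, so $E\|Q_t\|^2=O(H_t^2)$ by induction. Thus (5) still holds with $\sigma_t$ proportional to $H_t$, and the results apply with the rescaled stepsizes.

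## 4. The Critical Growth Rate for Sample Averages

In this section, we take $\gamma_t=1/(t+1)$ and ask how quickly the horizon may grow. We give the noise its own exponent $q$. For ordinary simulation, one can take $q=b$ in what follows.

**Proposition 6** *Let $H_t$ be nondecreasing and unbounded, with $H_t=t^{b+o(1)}$ and $\sigma_t\le t^{q+o(1)}$, where $b,q\ge0$. Suppose that either*

*(a) $(k+2)b+q<1/2$, or*

*(b) $(k+1)b+q<1/2$, and every matrix $P_\mu$ is irreducible.*

*Then, with probability 1, $\mu_t$ is $k$-optimal for all sufficiently large $t$. In particular, if $b=0$ and $q<1/2$, then $\mu_t$ is eventually Blackwell optimal.*

**Proof** Applying (10) with $B_t=t^{1/2+q+\epsilon}$, for arbitrarily small $\epsilon>0$, gives $M_t\le t^{1/2+q+o(1)}$. If $\mu$ is not $k$-optimal, then (3), summed over $t/2\le s\le t$, gives

$$\sum_{s\le t}\|\Delta^\mu_s\|\ge t^{1-kb-o(1)}.$$

In case (a), this eventually exceeds the bound in Lemma 4(b), so that $\mu_{t+1}\ne\mu$.

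In case (b), we can save a factor of $H_t$, up to logarithms. As $\alpha\uparrow1$, the matrix $(I-\alpha P_\mu)^{-1}$ equals $(1-\alpha)^{-1}$ times a positive matrix with identical rows, plus a bounded term. Consequently, the left-hand side of (1) is bounded, and (7) improves to $\|\ell_s\|\le CM_s$. Also, every entry of $\lambda$ in (8) is at least a positive constant times $H_s$. Each interval in the final partition of Lemma 3 therefore contributes at most $CM_t$, and the total loss is at most $CM_t\log(2H_t)$.

Repeating the proof of Lemma 4 with this estimate, we obtain $CH_tM_t\log(2H_t)$ in its part (a), $CM_t\log^2(2H_t)$ in (9), and $CH_tM_t\log^2(2H_t)$ in its part (b). The comparison used in case (a) then finishes the proof. ∎

For $q=b$, condition (a) reads $b<1/(2k+6)$. Trajectories of mean length $t^b$ thus lead to average-cost optimal policies if $b<1/4$, and to bias optimal policies if $b<1/6$.

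Condition (b) is what is needed to detect a Q-value difference of order $H_t^{-(k+1)}$ from $t$ noisy samples. One might suspect that the stronger condition (a) is an artifact of the proof. The following result shows that it is not, even for bounded noise.

**Proposition 7** *Let $k\ge-1$, $b>0$ and $q\ge0$ satisfy $(k+2)b+q>1/2$, and let $H_t=(t+1)^b$. There exist a problem with deterministic transitions, an initial table, and noise with $E[w_t\mid\mathcal F_t]=0$ and $\|w_t\|\le t^q$, such that, with probability at least $1/2$, none of the policies $\mu_t$ is $k$-optimal.*

**Proof** The noise will make one state alternate between two nearly tied actions. A second state then keeps making the wrong choice, and the resulting losses conceal its best action.

*The problem.* Let $m=k+3$, and let $f$ be a polynomial of degree less than $m$. By a *cycle with cost $f$* at state $i$, we mean an action that returns to $i$ in exactly $m$ stages, through auxiliary states with one action each, and whose successive one-stage costs are the coefficients of $f$. Its Q-value is $f(\alpha)+\alpha^mJ^\mu_\alpha(i)$. Apart from the auxiliary states, there are three states.

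- State 0 is absorbing and cost-free.
- State 1 has two cycles, labeled $u=\pm1$, with costs $u(1-\alpha)^{k+2}$.
- State 2 has three actions. The actions *stop* and *go* are free, and lead to states 0 and 1, respectively. The action *stay* is a cycle with cost $-(1-\alpha)^{k+1}/(4m)$.

A policy that stays has a cost at state 2 that is asymptotic to $-(1-\alpha)^k/(4m^2)$. For every other policy, this cost is $O((1-\alpha)^{k+1})$. Hence, only policies that stay can be $k$-optimal.

Define

$$\theta_t=H_t^{-(k+1)},\qquad\delta_t=2H_t^{-(k+2)},\qquad a_t=\frac{\alpha_t\theta_t}{1+\alpha_t+\cdots+\alpha_t^{m-1}}.$$

Note that $a_t\le\theta_t\le1$ and $a_t/\theta_t\to1/m$. The only nonzero component of the noise will be $\xi_t=w_t(1,+1)$. We set $Q_1(2,\text{stop})=0$, and this entry then remains zero.

Recall that $Z_t=tQ_t$. Let $u_t=\mu_t(1)$, $x_t=Z_t(1,+1)-Z_t(1,-1)$, and $y_t=Z_t(2,\text{go})$. Whatever is done at state 2, we have

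$$x_{t+1}=x_t+\delta_t+\xi_t,\qquad y_{t+1}=y_t+u_ta_t.$$

Choosing $y_1$ outside a countable set ensures that $y_t$ is never zero.

*The noise.* We steer $x_t$ toward the target $\hat x_t=\delta_t\operatorname{sign}(y_t)$, starting from $x_1=\hat x_1$. Call $t$ *good* if $x_t=\hat x_t$, and *bad* otherwise. At a good time, $u_t=-\operatorname{sign}(y_t)$.

The quantity $D_t=x_t+\delta_t-\hat x_{t+1}$ is $\mathcal F_t$-measurable. With $d_t=\min\{|D_t|,t^q\}$, let

$$\xi_t=\begin{cases}-d_t\operatorname{sign}(D_t),&\text{with probability }t^q/(t^q+d_t),\\ \ \ \,t^q\operatorname{sign}(D_t),&\text{with probability }d_t/(t^q+d_t).\end{cases}$$

This noise has conditional mean zero and magnitude at most $t^q$. Moreover, if $t+1$ is bad, then $|\xi_t|=t^q$.

*Bad times are rare.* The difference $x_{t+1}-\hat x_{t+1}=D_t+\xi_t$ is either zero or has the sign of $D_t$. Therefore,

$$E\big[\,|x_{t+1}-\hat x_{t+1}|\ \big|\ \mathcal F_t\big]=|D_t|\le|x_t-\hat x_t|+3\delta_t.$$

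Since $\sum_{s\le t}\xi_s=x_{t+1}-x_1-\sum_{s\le t}\delta_s$, it follows that

$$E\Big|\sum_{s\le t}\xi_s\Big|\le6\sum_{s\le t}\delta_s=O(t^{1/2+q-2\epsilon})$$

for some $\epsilon>0$. This is where the assumption $(k+2)b+q>1/2$ is used.

The weak-type inequality of Burkholder (1973) states that martingale differences satisfy

$$P\Big(\sum_{s\le t}\xi_s^2>L^2\Big)\le\frac3L\,E\Big|\sum_{s\le t}\xi_s\Big|,\qquad L>0.$$

Take $L=t^{1/2+q-\epsilon}$, and let $t$ range over the powers of two. By the Borel-Cantelli lemma, with probability 1, for all large such $t$, at most $4^qt^{1-2\epsilon}$ times $s\in(t/2,t]$ have $|\xi_s|=s^q$. The bad times thus have density zero.

*The action stay is never chosen.* For the moment, forbid the selection of *stay*, while continuing to update its entry. Let $\Theta_t=\sum_{s\le t}\theta_s$, and let $R_t$ denote any quantity that is $o(\Theta_t)+O(1)$. Since $\theta_s$ is nonincreasing, summation by parts shows that its sum over the bad times up to $t$ is $R_t$.

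At a good time, $|y_{s+1}|\le\max\{|y_s|,1\}$. At a bad time, $|y_{s+1}|\le|y_s|+\theta_s$. Hence

$$\sum_{s\le t}u_sa_s=y_{t+1}-y_1=R_t.$$

At a good time, the greedy policy chooses *go* exactly when $u_s=+1$, so that $J^{\mu_s}_s(2)=(1+u_s)a_s/2$. At all times, $|J^{\mu_s}_s(2)|\le\theta_s$. Consequently, $\sum_{s\le t}J^{\mu_s}_s(2)=\Theta_t/(2m)+R_t$. Using $\alpha_s\to1$, we obtain

$$Z_{t+1}(2,\text{stay})-Q_1(2,\text{stay})=\sum_{s\le t}\Big(-\frac{\theta_s}{4m}+\alpha_s^mJ^{\mu_s}_s(2)\Big)=\frac{\Theta_t}{4m}+R_t.$$

The right-hand side is bounded below with probability 1, and does not depend on $Q_1(2,\text{stay})$. If that initial value is large enough, then, with probability at least $1/2$,

$$Z_t(2,\text{stay})>0=Z_t(2,\text{stop})\qquad\text{for all }t.$$

On this event, the prohibition has no effect, and the unrestricted algorithm never stays. ∎

If $(k+1)b>1$, then $\Theta_t$ is bounded and the example works with no noise at all. Thus, for every $b>0$, there is a deterministic problem on which exact evaluation fails to produce a Blackwell optimal policy. The condition $b=0$ in the last assertion of Proposition 6 cannot be relaxed.

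The exponent in Proposition 6(b) is also best possible. Take one decision state and two return paths of equal length, with costs $\pm(1-\alpha)^{k+1}$. Two free actions enter these paths with probabilities $(2/3,1/3)$ and $(1/3,2/3)$, respectively. Both policies are irreducible, the first is not $k$-optimal, and the two Q-values differ by $2\alpha_t\theta_t/3$. Let the noise consist of independent symmetric terms $\pm t^q$ in one of the two entries. If $(k+1)b+q>1/2$, the accumulated difference of the Q-values is $o(t^{1/2+q})$. By the central limit theorem, the probability of choosing the wrong action tends to $1/2$.

## 5. The Model-Based Case

When the model is known, it suffices to store one value per state, as in Proposition 1 of Tsitsiklis (2002). The algorithm can then be described entirely in terms of undiscounted costs. Given a vector $J_t$, choose

$$\mu_t(i)\in\arg\min_u\Big\{g(i,u)+\sum_jp_{ij}(u)J_t(j)\Big\}.$$

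From every state, simulate $\mu_t$, stopping with probability $1-\alpha_t$ *before* each stage. The trajectories have mean length $H_t-1$, and their costs have mean $\alpha_tJ^{\mu_t}_t$. The update is

$$J_{t+1}=(1-\gamma_t)J_t+\gamma_t\big(\alpha_tJ^{\mu_t}_t+v_t\big),\tag{13}$$

where $v_t$ satisfies (5). If $\alpha_t=\alpha$ is constant, then $J_t/\alpha$ is precisely the sequence studied by Tsitsiklis.

We use the expansion

$$J^*_\alpha=\frac{\eta^*}{1-\alpha}+h^*+O(1-\alpha),\qquad\alpha\uparrow1,$$

in which $\eta^*$ is the vector of optimal average costs and $h^*$ is the optimal bias (Blackwell, 1962). The averaged mean trajectory length $L_t$ is defined by $L_1=0$ and $L_{t+1}=(1-\gamma_t)L_t+\gamma_t(H_t-1)$.

**Proposition 8** *Under the hypotheses of Proposition 1, the algorithm (13) has the following properties, with probability 1.*

*(a) If $\alpha_t=\alpha$ is constant, then $J_t/\alpha\to J^*_\alpha$.*

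*(b) If $\alpha_t\to1$, then $\mu_t$ is eventually $k$-optimal, and $J_t/L_t\to\eta^*$. If, in addition, $k\ge0$, then $J_t-L_t\eta^*\to h^*$.*

**Proof** The table $Q_t(i,u)=g(i,u)+\sum_jp_{ij}(u)J_t(j)$ satisfies (4), with $w_t(i,u)=\sum_jp_{ij}(u)v_t(j)$, and $\mu_t$ is greedy for it. All of Section 3 therefore applies, which proves the assertion about the policies. From Lemma 4(a), (11), and the argument for (10) applied to $v_t$, we obtain

$$J_{t+1}=\frac1{W_{t+1}}\Big(J_1+\sum_{s\le t}c_s\alpha_sJ^*_s\Big)+o(H_t^{-k}).$$

Part (a) follows at once. If $\alpha_s\to1$, then $\alpha_sJ^*_s=(H_s-1)\eta^*+h^*+o(1)$, so

$$J_{t+1}=L_{t+1}\eta^*+h^*+o(1)+o(H_t^{-k}).$$

By (12), $L_{t+1}$ is eventually at least a positive constant times $H_t$. Both limits in part (b) follow. ∎

The same reduction carries Corollary 5 and Proposition 6 over to the algorithm (13). Note also that if $\eta^*=0$ and $k\ge0$, then $J_t$ itself converges to $\lim_{\alpha\uparrow1}J^*_\alpha$. This covers shortest path problems in which some policies never terminate, including those with cost-free cycles.

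## 6. Discussion and Conclusions

Monte Carlo optimistic policy iteration needs neither a fixed discount factor nor a terminal state. If its trajectories are lengthened at a suitable rate, a single run solves any finite undiscounted problem, in the sense of any of the sensitive discount criteria. The reason is that the total loss from switching policies is controlled by the accumulated noise, however slowly the dynamic programming operator contracts.

The results have some limitations. They are asymptotic, and the constant in Lemma 3 grows exponentially with the number of policies, so the proof does not give a useful sample complexity bound. They also retain the assumption of equal update frequencies. In view of the counterexamples cited in the introduction, some assumption of this kind is unavoidable. We do not know whether the arbitrary state frequencies of Oliviers and Vinnicombe (2026a) can be combined with a polynomially growing horizon.

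Finally, the sharpness in Proposition 7 refers to the noise model (5), and its proof uses noise whose distribution depends on the past. For $q=0$, this amounts to a bounded random one-stage cost, of the kind allowed in the last section of Tsitsiklis (2002). It remains open whether independently simulated trajectories achieve the better exponent of Proposition 6(b) in every problem. We have also left open what happens exactly at the critical exponents.
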